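\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bt}{{\bar\tau}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{Typical Convergence to a Square Wave in a Class of Monotone Systems
with Long-Delayed Negative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-input, single-output monotone system under delayed negative
feedback when the small-gain test fails. The system is smooth, has a
sign-definite interaction graph, and forgets its initial state exponentially.
Its characteristic has a repelling fixed point and a single, attracting,
period-two orbit, both hyperbolic. No cyclic or tridiagonal structure is needed.
For every long enough delay $\tau$, a solution whose output once keeps a fixed
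distance from equilibrium for a time of order $\log\tau$ converges to a periodic
square wave. Only the slowest of these waves is stable. Under a natural
randomization of the history, it attracts the solution except with probability
$O(\exp(-\tau^\alpha))$, for any $\alpha<1$. The result applies to Goldbeter's
circadian model.
\end{abstract}

\section{Introduction}

The circadian rhythm of {\em Drosophila\/} is driven by a loop in which the
protein PER represses its own gene. Angeli and Sontag~\cite{AS03} analyzed
Goldbeter's model~\cite{G} by opening this loop into a monotone system with an
input and an output. If the ``spiderweb'' iteration of the steady-state
characteristic converges, their small-gain theorem~\cite{AS} excludes
oscillations for every delay. At a higher transcription rate the iteration does
not converge, and their simulation with a long delay settles into a regular
oscillation. In~\cite{AS08} they asked whether failure of the test produces
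periodic orbits for long delays, and conjectured that almost all solutions of the
circadian model then approach a periodic orbit. Simulations of cyclic systems
suggested to Enciso~\cite{E} that the attracting orbit is unique.

The main tool for such global questions has been the counting of sign changes.
It gives the Poincar\'e--Bendixson theorem for tridiagonal loops~\cite{MS}, the
periodic orbits of~\cite{IL}, and the rarity of rapid oscillations in scalar
equations~\cite{MW}; see~\cite{FWW} for a version with invariant cones. For scalar
equations, square waves and their transition layers were obtained
in~\cite{MN,CLM}. Sign counting is unavailable for a general monotone network,
although the small-gain theorem holds for all of them.

In this paper we show that, for long delays, the spiderweb also governs the
oscillatory regime, whatever the shape of the network. We assume sign-definite
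interactions, exponential forgetting, a repelling fixed point and a single
period-two orbit. Every solution that once stays away from equilibrium for a
logarithmic time then converges to a member of a finite family of square waves,
and most solutions converge to the slowest one. For the circadian model this
gives the conjecture of~\cite{AS08}, with uniqueness of the typical limit, subject
to two restrictions. The delay must exceed a threshold that we do not compute,
and the exceptional set is shown to be very small rather than null.

Several of the ideas are borrowed. We read a long delay as a spatial variable,
as in~\cite{GP}. The construction of fronts follows~\cite{Y,FZ}, comparison with
pairs of fronts goes back to~\cite{FM}, and their exponentially slow motion is
familiar from~\cite{CP} and, for scalar delay equations, from~\cite{GMP}. The
last section uses Hirsch's idea~\cite{H} of following an ordered segment of
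initial data. The main new ingredient replaces sign counting: a convex function
of the lengths of the longest plateaus is almost nondecreasing, however the
solution behaves between them.

\section{The Model}

With a delay $\tau$ in the repression, Goldbeter's equations are
\begin{align*}
\dot M&=v_s/(1+P_N(t-\tau)^4)-v_mM/(k_m+M),\\
\dot P_0&=k_sM-j_1,\qquad \dot P_1=j_1-j_2,\\
\dot P_2&=j_2-k_1P_2+k_2P_N-v_dP_2/(k_d+P_2),\qquad \dot P_N=k_1P_2-k_2P_N,
\end{align*}
where
\[
j_1=\frac{3.2P_0}{2+P_0}-\frac{1.58P_1}{2+P_1},\qquad
j_2=\frac{5P_1}{2+P_1}-\frac{2.5P_2}{2+P_2}.
\]
As in~\cite{AS03}, we take $v_m=0.65$, $k_m=0.5$, $k_s=0.38$, $v_d=0.95$,
$k_d=0.2$, $k_1=1.9$, $k_2=1.3$. The simulation there has $v_s=0.5$ and all
initial values equal to $0.2$.

\subsubsection*{The General Loop}

We consider systems
\begin{equation}\label{loop}
\dot x=f(x,u),\qquad u(t)=x_d(t-\tau).
\end{equation}
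Inputs lie in a compact interval $U$. States lie in a compact box
$X\subset\R^d$ which is forward invariant for all such inputs, and on which $x_d$
belongs to the interior of $U$. The field $f$ is $C^\infty$ near $X\times U$.
\begin{itemize}
\item[(H1)] Each of the functions $\partial f_i/\partial x_j$ ($i\ne j$) and
$-\partial f_i/\partial u$ is either positive or identically zero on $X\times U$.
In the resulting graph, every $x_i$ lies on a walk from $u$ to $x_d$.
\item[(H2)] There are $C,\gamma>0$ such that, along every open-loop trajectory,
the transition matrix of $\dot v=f_x(x,u)v$ from $s$ to $t\ge s$ has norm at most
$Ce^{-\gamma(t-s)}$.
\end{itemize}
Each constant input then has a globally attracting steady state $\bar x(u)$, and
the characteristic $k(u)=\bar x_d(u)$ is decreasing.
\begin{itemize}
\item[(H3)] The map $k^2=k\circ k$ has exactly three fixed points $a<u_*<b$, and
$|k'(u_*)|>1>k'(a)k'(b)$.
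\end{itemize}
A {\em history\/} $\varphi$ consists of a continuous function $x_d:[-\tau,0]\to U$
and values $x_1(0),\dots,x_{d-1}(0)$ with $x(0)\in X$. It is an element of
$\R^{d-1}\times C[-\tau,0]$. We write $\varphi+\theta$ for the result of adding a
constant $\theta$ to $x_d$.

\begin{proposition}\label{gold}
Let $0.5\le v_s\le0.54$. Goldbeter's model satisfies {\rm(H1)--(H3)} on a box which
every nonnegative solution eventually enters. For all long enough delays, the
solution with all initial values $0.2$ converges to an orbitally asymptotically
stable periodic orbit of period $2\tau+O(1)$.
\end{proposition}

The second assertion is an instance of our main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. There are $\tau_*,\kappa,\ell_0>0$ such that, for each odd
$m\le\tau/\ell_0$, system~\eqref{loop} has a periodic orbit $\Gamma_m$ of period
\[
2(\tau+\tau_*)/m+O(e^{-\kappa\tau/m}),
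\]
along which $x_d$ alternates between values near $a$ and near $b$ through layers
of bounded width. Given $\varepsilon>0$ and $0<\alpha<1$, there is $C$ such that the
following hold for all sufficiently large $\tau$.
\begin{enumerate}
\item[\rm(i)] If $|x_d-u_*|\ge\varepsilon$ throughout a time interval of length
$\ell_*\ge\varepsilon\log\tau$, then the solution converges to some $\Gamma_m$ with
$\tau/m\ge\ell_*-C$. In particular, it converges to $\Gamma_1$ if $\ell_*>\tau/3+C$.
\item[\rm(ii)] The orbit $\Gamma_1$ is orbitally asymptotically stable. The other
$\Gamma_m$ are linearly unstable, and the $C^d$ histories that they attract lie in
a countable union of $C^1$ hypersurfaces of $\R^{d-1}\times C^d[-\tau,0]$.
\item[\rm(iii)] For every $\varphi$, the set of $\theta$ for which $\varphi+\theta$
is a history attracted by no $\Gamma_m$ has measure at most $\exp(-\tau^\alpha)$.
\end{enumerate}
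\end{theorem}

For example, draw $\varphi$ from any Gaussian measure of full support on
$\R^{d-1}\times C^d[-\tau,0]$, and draw $\theta$ independently with density at most
$\Theta$. Hypersurfaces are null for such a measure. So the probability that
$\varphi+\theta$ is a history not attracted by $\Gamma_1$ is at most
$\Theta\exp(-\tau^\alpha)$.

\begin{proof}[Proof of Proposition~\ref{gold}]
By~\cite{AS03}, each constant input $u\ge0$ has a globally attracting steady state
$\bar x(u)$, whose coordinates decrease with $u$. Solving for it gives
\[
k(u)=\frac{A}{B+u^4},\qquad A=\frac{76}{845}v_s,\quad B=1-\frac{24}{13}v_s>0 .
\]
Take $u_+>k(0)$ and $0<u_-<k(u_+)$. Let $U=[u_-,u_+]$ and
$X=[\bar x(u_+),\bar x(u_-)]$. This box is invariant by monotonicity. Successive
comparison with the constant inputs $0$, $(k(0)+u_+)/2$ and $k(u_+)$ shows that
every nonnegative solution enters it.

Condition (H1) is clear. The Jacobian is block triangular, with
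$\partial\dot M/\partial M<0$. Its PER block is irreducible, has nonnegative
off-diagonal entries, and has column sums that are zero except for one, which is
negative. All this is uniform on $X$, so that block contracts the $\ell^1$ norm
over unit time. This gives (H2).

The inequality $|k'(u_*)|>1$ is equivalent to $3A/(4B)>(B/3)^{1/4}$. At $v_s=0.5$
the two sides are $0.438\ldots$ and $0.400\ldots$, and their difference increases
with $v_s$. So $k^2$ has fixed points $a<u_*<b$. As a M\"obius function of $u^4$,
the map $k$ has negative Schwarzian derivative, and hence $((k^2)')^{-1/2}$ is
strictly convex. By Rolle's theorem it equals $1$ once in $(a,u_*)$ and once in
$(u_*,b)$. It therefore exceeds $1$ outside $(a,b)$, which gives (H3).

Finally, $u_*>0.4$ and every coordinate of $\bar x(0)$ is at least $0.4$. The
constant $0.2$ is thus a history if $u_+$ is large, and (i) applies with
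$\ell_*=\tau$.
\end{proof}

\section{Monotonicity and Fronts}

Below, $C$, $c$ and $\sigma$ are positive constants, independent of $\tau$ and of the
solution, which may change from line to line. Norms are supremum norms, and
$\ip{v}{w}=\int vw$.

By (H2), each measurable input $u:\R\to U$ has exactly one response $x:\R\to X$. Put
$Fu=x_d$. The operator $F$ commutes with translations, reverses order, and has
bounded derivatives of every order. By (H1) and (H2),
$DF(u)w(t)=-\int_{-\infty}^tp_u(t,s)w(s)\,ds$, where
\begin{equation}\label{ker}
c\min(1,t-s)^de^{-C(t-s)}\le p_u(t,s)\le Ce^{-\gamma(t-s)} .
\end{equation}
Influence therefore travels at a bounded speed under iteration:
\begin{equation}\label{speed}
|F^nu-F^nv|(t)\le C^n\sup_{s\le t}e^{-\gamma(t-s)/2}|u-v|(s).
\end{equation}

\begin{lemma}
There are $\tau_*>0$ and a smooth function $\phi_+$, with $\phi_+'>0$ and limits $a$
and $b$, such that $F^2\phi_+=\phi_+(\cdot-2\tau_*)$.
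\end{lemma}

\begin{proof}
Fix $a<a'<u_*<b'<b$. Consider the nondecreasing functions $v$ equal to $a$ for
$t<-R$ and to $b$ for $t>R$. Define $s$ by $F^2v(s)=a'$, and replace $v$ on $[-R,R]$
by $F^2v(\cdot+s)$. Schauder's theorem gives a fixed point $v_R$, with
$v_R(0)=a'$. By causality $F^2v_R(0)\le k^2(a')<a'$, so $s\ge c$. Also $s\le C$.
Indeed, $v_R\ge b'$ on $(t,\infty)$ implies $F^2v_R\ge b'$ on $(t+C,\infty)$, so for
large $s$ the inequality $v_R\ge b'$ would propagate back to $0$. A limit $v$ as
$R\to\infty$ satisfies $F^2v=v(\cdot-s)$, $v(-\infty)=a$ and $v(\infty)\in\{u_*,b\}$.

Suppose that $v(\infty)=u_*$. Centering $v_R$ where it passes $b'$ gives a second
limit $\tilde v$, rising from $u_*$ to $b$, with $F^2\tilde v\le\tilde v(\cdot-s)$.
The kernel $q_*$ of $DF^2(u_*)$ has mass greater than one, and so does
$(q_*-c)_+$ for small $c$. Let $\bar q\le(q_*-c)_+$ be a probability density. For
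small $\beta$, both $w=\min(u_*-v,\beta)$ and $w=\min(\tilde v-u_*,\beta)$ satisfy
$w(\cdot-ns)\ge\bar q^{*n}*w$. By the law of large numbers, the first inequality
forces $s$ to be at least the mean of $\bar q$, and the second forces it to be at
most that mean. This is impossible, since $\bar q$ can be chosen with different
means.

So $v(\infty)=b$, and we take $\phi_+=v$ and $\tau_*=s/2$. Smoothness follows from
the equation, and positivity of $v'$ from its derivative and~\eqref{ker}.
\end{proof}

Put
\[
Tu=(Fu)(\cdot+\tau_*),\qquad Q=T^2,\qquad \phi_-=T\phi_+,\qquad \bt=\tau+\tau_* .
\]
The map $Q$ preserves order, and it fixes both the rising front $\phi_+$ and the
falling front $\phi_-$. Thus negative feedback makes the two fronts travel at the
same speed. For solutions defined on $\R$, the loop reads $u(\cdot+\bt)=Tu$.

Since convolutions commute, $DQ(a)$ and $DQ(b)$ have the same kernel $q$. It is
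continuous, positive on $(-2\tau_*,\infty)$, and of mass $k'(a)k'(b)<1$. Its
transform $\hat q(\mu)=\int q(t)e^{\mu t}dt$ is $e^{-2\tau_*\mu}$ times a rational
function that is $O(|\mu|^{-2})$. By (H1), the first pole $\gamma_*>0$ is the
smaller of the decay rates of the Jacobians at $\bar x(a)$ and $\bar x(b)$. By
convexity, $\hat q=1$ has two simple real roots $-\kappa_-<0<\kappa_+<\gamma_*$.
Elsewhere in the closed strip between them, $|\hat q|<1$. Put
$\kappa=\min(\kappa_-,\kappa_+)$, and let $\gamma_1$ denote numbers in
$(\kappa,\gamma_*)$. Shifting the contour in the inversion of $\hat q/(1-\hat q)$
gives
\begin{equation}\label{green}
{\cal G}(t):=\sum_{n\ge1}q^{*n}(t)=\omega_\pm e^{-\kappa|t|}+O(e^{-(\kappa+\sigma)|t|}),
\qquad t\to\pm\infty ,
\end{equation}
where $\omega_\pm>0$ if $\kappa_\pm=\kappa$, and $\omega_\pm=0$ otherwise. We call the
left side of a front {\em strong\/} if $\omega_+>0$, and the right side strong if
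$\omega_->0$. At least one side is strong.

If $\omega_\pm>0$ and $\theta>0$, there are $B$, $n$ and a truncation
$\tilde q=(q-c)_+$ with
\begin{equation}\label{prop}
\tilde q^{*n}*1_{[0,1]}\ge e^{-(\kappa+\theta)B}\,1_{[\pm B,\pm B+1]} .
\end{equation}
Indeed, for large $B$ the terms with $n>CB$ in~\eqref{green} are negligible near
$\pm B$, so one term carries mass $ce^{-\kappa B}/B$ there. A bounded number of
further convolutions spreads this mass over the interval, and a slight truncation
preserves the inequality.

\begin{lemma}\label{lin}
Let $\phi=\phi_\pm$ and $L=DQ(\phi)$. There is a smooth $\psi$, of the same sign as
$\phi'$, with $L^*\psi=\psi$, $\ip{\psi}{\phi'}=1$, $|\psi(t)|\ge ce^{-C|t|}$ and
\[
\|L^nw-\ip{\psi}{w}\phi'\|\le Ce^{-cn}\|w\| .
\]
As $t\to\pm\infty$, each of $\phi'(t)$ and $\psi(-t)$ has the form
$Ae^{-\kappa|t|}+O(e^{-(\kappa+\sigma)|t|})$, with $A\ne0$ exactly when
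$\omega_\pm>0$. Their derivatives of every order decay exponentially.
\end{lemma}

\begin{proof}
As $L\phi'=\phi'$, the formula ${\cal P}w=L(\phi'w)/\phi'$ defines a Markov kernel.
Since $L1\to k'(a)k'(b)$ at infinity, $V=1/|\phi'|$ satisfies
${\cal P}V\le\theta V+C$ with $\theta<1$. By~\eqref{ker}, the transition measures
from any sublevel set of $V$ have a common nonzero minorant. Under these two
conditions, Harris' theorem~\cite[Theorem~1.2]{HM} gives an invariant probability
and exponential convergence to it in the norm $\sup|w|/(1+V)$. Write this
probability as $\psi\phi'\,dt$. The equation $L^*\psi=\psi$ gives the lower bound on
$|\psi|$ and bounded derivatives of every order.

The maximum principle for $L$, with the barrier $Ce^{-\sigma|t|}$, shows that $\phi'$
decays exponentially. Along a front, transition matrices decay at any rate
below $\gamma_*$. Hence
\begin{equation}\label{Lq}
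|L(t,s)-q(t-s)|\le Ce^{-\sigma|t|}e^{-\gamma_1|t-s|}.
\end{equation}
Let $w$ be $|\phi'|$ or $|\psi(-\cdot)|$, and put $r=w-q*w$, so that
$w=r+{\cal G}*r$. If $w=O(e^{-\mu|t|})$ with $0\le\mu\le\kappa$, then
$r=O(e^{-(\mu+\sigma)|t|})$. After finitely many such improvements,
\eqref{green} gives the expansion. For large $|t|$ we have $w\ge\tilde q*w$, so
\eqref{prop} shows that $A\ne0$ when $\omega_\pm>0$. The decay of derivatives
follows by interpolation.
\end{proof}

\section{Chains of Fronts}

A {\em chain\/} is a finite or doubly infinite increasing sequence $\xi=(\xi_j)$
with alternating signs. Let $\phi_j,\psi_j,L_j$ be the objects above, with the given
sign, translated to $\xi_j$. We identify the chain with the function
\[
\Phi_\xi=\phi_j+\sum_{i<j}(\phi_i-\phi_i(\infty))+\sum_{i>j}(\phi_i-\phi_i(-\infty)),
\]
which does not depend on $j$. The gaps $\ell_j=\xi_{j+1}-\xi_j$ are assumed to be at
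least a large number $\ell$, missing gaps being infinite. Put
$E=\ell e^{-\kappa\ell}$.

\begin{lemma}\label{motion}
There are $n_0$, $\beta_0>0$ and $\alpha_\pm\ge0$ with the following property. Put
\[
S=Q^{n_0},\qquad g_j(\xi)=\alpha_+e^{-\kappa\ell_j}-\alpha_-e^{-\kappa\ell_{j-1}} .
\]
If $\|y\|\le\beta\le4\beta_0$ and $1\le n\le1/E$, then $S^n(\Phi_\xi+y)$ is within
$4^{-n}\beta+CE$ of a chain with positions
\[
\xi_j-\ip{\psi_j}{y}+ng_j(\xi)
+O\big(\beta^2+ne^{-(\kappa+\sigma)\ell}+n^2e^{-2\kappa\ell}\big).
\]
Here $\alpha_+>0$ exactly when the right side is strong, and $\alpha_->0$ exactly
when the left side is. Moreover, $T\Phi_\xi$ is within $CE$ of the chain with the
same positions and opposite signs.
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_\xi$, $M=DQ(\Phi)$ and
$m_j(t)=e^{-\kappa(t-\xi_{j-1})}+e^{-\kappa(\xi_{j+1}-t)}$. The inputs $\Phi$ and
$\phi_j$ differ by $O(m_j)$. Except near fronts, the Jacobians along their
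responses are close to those at $\bar x(a)$ or $\bar x(b)$, so transition matrices
decay at a rate $\gamma_1>\kappa$. The responses therefore also differ by
$O(m_j)$, and variation of constants gives
\begin{equation}\label{ML}
|M-L_j|(t,s)\le Ce^{-\gamma_1|t-s|}\min(1,m_j(t)+m_j(s)).
\end{equation}
The derivative of the residual $R=Q\Phi-\Phi$ with respect to $\xi_i$ is
$-(M-L_i)\phi_i'$. At $t$, it is at most
$C\min(e^{-\kappa\ell},e^{-\kappa|t-\xi_i|})$ in modulus. Moving the fronts on each
side of $t$ rigidly to infinity gives $\|R\|\le CE$. The same argument for $T$
proves the last assertion. From~\eqref{ML} we also get
$\|M^*\psi_j-\psi_j\|_{L^1}\le CE$.

Next we compute $-\ip{\psi_j}{R}$. Its derivative with respect to $\xi_i$,
$i\ne j$, is $\ip{\psi_j}{(M-1)\phi_i'}$, which is
$O(|\xi_i-\xi_j|e^{-\kappa|\xi_i-\xi_j|})$. For $i=j+1$, let $o$ be the midpoint of
the gap. Using $L_j^*\psi_j=\psi_j$ and $L_i\phi_i'=\phi_i'$, the derivative equals
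\[
\iint_{s<o}\psi_j(M-L_j)\phi_i'+\iint_{t>o}\psi_j(M-L_i)\phi_i'
+\Big(\iint_{t<o<s}-\iint_{s<o<t}\Big)\psi_jM\phi_i' ,
\]
where $\psi_j$ is evaluated at $t$ and $\phi_i'$ at $s$. We have
\[
|\psi_j(t)\phi_i'(s)|\le Ce^{-\kappa\ell_j}e^{\kappa|t-s|}
e^{-2\kappa\,{\rm dist}(t,[\xi_j,\xi_i])}.
\]
So by~\eqref{ML} the first two integrals are
$O(\ell_je^{-\kappa\ell_j-\sigma\ell})$. By~\eqref{Lq} and Lemma~\ref{lin}, the last
term is $-AB\hat q'(-\kappa)e^{-\kappa\ell_j}$ up to the same error, where $A$ and
$B$ are the coefficients of the two facing tails. If the right side is strong,
then $AB<0$ and $\hat q'(-\kappa)<0$. Otherwise $AB=0$. The case $i=j-1$ is
symmetric. Integrating as the other fronts move to infinity gives
\begin{equation}\label{force}
-n_0\ip{\psi_j}{R}=g_j(\xi)+O(e^{-(\kappa+\sigma)\ell}),
\end{equation}
with constants $\alpha_\pm$ that may still depend on the sign of front $j$.

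The matrix $\ip{\psi_j}{\phi_i'}$ is $I+O(E)$. So every $u$ near a chain has a
locally unique decomposition $u=\Phi_{\xi(u)}+r(u)$ with $\ip{\psi_j}{r(u)}=0$ for
all $j$, the $\psi_j$ being placed at $\xi(u)$. For $u=\Phi+y$ we have
\[
Su=\Phi+\sum_{i<n_0}M^iR+M^{n_0}y+O(E^2+\|y\|^2).
\]
At points whose nearest front is $j$, the term $M^{n_0}y$ equals
$L_j^{n_0}y+o(1)\|y\|$ as $\ell\to\infty$. Hence, by Lemma~\ref{lin},
\begin{equation}\label{step}
\begin{split}
\xi_j(Su)&=\xi_j-\ip{\psi_j}{y}-n_0\ip{\psi_j}{R}+O(E^2+\|y\|^2),\\
\|r(Su)\|&\le\theta\|y\|+CE .
\end{split}
\end{equation}
Here $\theta$ is as small as we wish if $n_0$ is large, $\beta_0$ is then small, and
$\ell$ is large. Iterating~\eqref{step} proves the formula. Finally, $T$ commutes
with $S$ and moves positions by $O(E)$. Comparing a chain with its image for
$n\approx e^{\kappa\ell/2}$ steps shows that $\alpha_\pm$ are the same for both signs.
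\end{proof}

We also need a local way to locate a front. Fix a smooth, compactly supported
probability density $\chi$. Where $u$ is close to a translate of $\phi_\pm$, the
function $\chi*u$ crosses the level $(\chi*\phi_\pm)(0)$ once. The {\em marker\/}
$\pi_j(u)$ is the average of this crossing time for $u$ and the corresponding one
for $Tu$.

Let $u,\tilde u$ be within $O(E)$ of doubly infinite chains with the same signs and
gaps in $[\ell,2\ell]$. Put $\delta=\xi(u)-\xi(\tilde u)$ and
$\rho=r(u)-r(\tilde u)$, and define $\delta',\rho'$ likewise for $Su,S\tilde u$. For
a fixed $K\ge5$, put
\[
\|\delta\|_K=\sup_j(1+|j|)^{-K}|\delta_j|,\qquad
\|\rho\|_K=\sup_t(1+|t-\xi_0(u)|/\ell)^{-K}|\rho(t)| .
\]

\begin{lemma}\label{lip}
If $|\delta_0|\le1$ and $\ell$ is large, then, with $\sigma$ independent of $K$,
\begin{align*}
\|\rho'\|_K&\le\tfrac12\|\rho\|_K+E^{2/3}\|\delta\|_K,\\
\|\delta'-\delta-g(\xi(u))+g(\xi(\tilde u))\|_K
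&\le e^{-(\kappa+\sigma)\ell}\|\delta\|_K+E^{2/3}\|\rho\|_K,\\
\|\pi(u)-\pi(\tilde u)-\delta\|_K&\le E^{2/3}\|\delta\|_K+C\|\rho\|_K .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Pi_\xi$ project along the $\phi_j'$ onto the common kernel of the $\psi_j$.
Regard $\xi(Su)$, $r(Su)$ and $\pi(u)$ as functions of unconstrained variables
$(\xi,r)$, through $u=\Phi_\xi+\Pi_\xi r$. Their derivatives of each order are
bounded uniformly in the chain. If such a function is $O(\eta)$ on a unit segment,
its derivative there is $O(\eta^{1-\theta})$ for every $\theta>0$, by the
Landau--Kolmogorov inequality. We apply this, for $r=O(E)$, to $r(Su)$, to
$\xi(Su)-\xi-g(\xi)$ and to $\pi(u)-\xi$. By~\eqref{force} and~\eqref{step}, it gives
the stated coefficients of $\delta$. The coefficients of $\rho$ follow
from~\eqref{step} and the bound on second derivatives.

These bounds are in unweighted norms. But the derivatives have kernels that decay
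exponentially with distance. Distances beyond $C\ell$ contribute $O(E)$, and over
shorter ones the weights change by a bounded factor. For the coefficient
$\frac12$, cut at distance $\sqrt\ell$, over which the weight changes by a factor
$1+o(1)$. Integrating along the segment between the two pairs $(\xi,r)$ finishes
the proof.
\end{proof}

Along two such orbits, $Y=\|\rho\|_K-8E^{2/3}\|\delta\|_K$ satisfies
$Y'\le\frac23Y$, and $Y<0$ whenever $|\delta_0|\ge\frac12$. So after $n$ steps
\begin{equation}\label{cone}
\|\rho\|_K\le8E^{2/3}\|\delta\|_K+(2/3)^n .
\end{equation}
The last term is absent if the orbits have been near chains for all past time.

\begin{lemma}\label{train}
For each large $\lambda$ there is a $2\lambda$-periodic function $w_\lambda$, within
$O(\lambda e^{-\kappa\lambda})$ of a chain, whose markers are exactly $\lambda$
apart, and such that $Tw_\lambda=w_\lambda(\cdot+\lambda-v(\lambda))$. The function
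$v$ is $O(e^{-\kappa\lambda})$ and has a small Lipschitz constant.
\end{lemma}

\begin{proof}
Consider periodic chains with gaps $\lambda+s$ and $\lambda-s$. Under $S$, the number
$s$ increases by $(\alpha_++\alpha_-)e^{-\kappa\lambda}(2\sinh\kappa s+o(1))$. The
initial values for which $s$ leaves $[-1,1]$ upwards, and those for which it
leaves downwards, form disjoint nonempty open sets. So some orbit never leaves.
A limit of its translates is an orbit defined for all $n\in\mathbb Z$, and along it
$s=o(1)$.

For two such orbits, Lemma~\ref{lip} and~\eqref{cone} show that $|s-\tilde s|$ grows
by a factor $1+ce^{-\kappa\lambda}$ at each step. Hence $s=\tilde s$, and
by~\eqref{cone} the orbits are translates of each other. Since $T$ maps one such
orbit to another, we obtain $w_\lambda$ and $v$. The equation for $Tw_\lambda$ shows
that the averaged crossing times are equally spaced. Finally,
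$Sw_\lambda=w_\lambda(\cdot-2n_0v)$, so the bounds on $v$ follow
from~\eqref{force}, \eqref{step} and Lemma~\ref{lip}.
\end{proof}

If $\ell_0$ is large, then for each odd $m\le\tau/\ell_0$ the equation
$m\lambda-v(\lambda)=\bt$ has a unique solution $\lambda_m$. The input
$w_{\lambda_m}$ solves the loop, and it defines $\Gamma_m$.

\section{Plateaus}

A {\em high plateau\/} of $u$ is a maximal interval, of length at least $\ell_0$, on
which $u\ge b-\beta_0$. A {\em low plateau\/} is defined by $u\le a+\beta_0$. We argue
for high plateaus, the other case being symmetric.

\begin{lemma}\label{trigger}
The input of a solution of~\eqref{loop} satisfies
${\rm dist}(u(t),[a,b])\le Ce^{-ct/\tau}$. Suppose that $|u-u_*|\ge\beta$ on an
interval of length $\ell$, where $0<\beta<1$, and let $n\ge C\log(2/\beta)$. Then, a
time $2n\tau$ later, $u$ has a plateau of length at least $\ell-Cn$, provided this
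exceeds $\ell_0$.
\end{lemma}

\begin{proof}
However $u$ is extended to $t<0$, we have $u(t+\tau)=Fu(t)+O(e^{-\gamma t})$. The
second assertion follows from~\eqref{speed}, by comparison with the constant
$u_*\pm\beta$. Comparison with the endpoints of $U$ shows that the distance
$\Delta(t)$ from $[a,b]$ is small for $t\ge C\tau$. Comparison with $b+\Delta$ and
$a-\Delta$ then bounds $\Delta(t+2\tau)$ by $Ce^{-c(t-C\tau)}$ plus an integral of
earlier values of $\Delta$. The kernel of this integral has mass less than one and
an exponential tail. This gives the first assertion.
\end{proof}

Until the end of Section~\ref{closing}, fix a solution as in (i). Truncate its
input to $[a,b]$, call the result $u$, and put $u_n=u(\cdot+2n_0n\bt)$. Then
$|u_1-Su|(t)\le Ce^{-ct/\tau}$. Let $\Lambda$ be the supremum of the lengths of its
plateaus after time $t_0$, a large fixed multiple of $\tau$. A high plateau forces
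low values one delay later, so
\[
\ell_*-C\le\Lambda\le\tau+C .
\]
We choose a small $\sigma_1>0$, then a much smaller $\sigma_2>0$, and put
\[
\beta_1=e^{-\sigma_1\Lambda},\quad h=e^{-\sigma_2\Lambda},\quad
N=he^{\kappa\Lambda},\quad N'=h^2N,\quad n_1=\Lambda^2,\quad D=2n_0N\bt .
\]
Numbers of steps are rounded to integers. Thus $u_N=u(\cdot+D)$.

A {\em block\/} is a chain with two fronts. A high plateau of length $\ell$ gives
$u\ge\Phi-2\beta_0$ for a block $\Phi$ of length $\ell-C$. Apply monotonicity and
Lemma~\ref{motion} one step at a time; the errors $Ce^{-ct/\tau}$ are small and
summable. The plateau reappears in $u_n$ for all $n\le e^{\kappa\ell}/(C\ell)$, and
its ends retreat by $O(1)$. We regard these reappearances as the same plateau.

Choose a plateau of length $\Lambda-O(1)$, and let $t_*$ be $h^{-1/2}D$ later, so that
it is still reappearing at time $t_*+3D$. From now on we work after $t_*$. There,
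\eqref{speed} gives $u_{n+i}=S^iu_n+O(e^{-N})$ for $i\le3N$. This is far smaller than
all other errors, and we omit it.

A high plateau of $u_n$ is {\em clean\/} if there is a block $\Phi$, with ends within
$O(1)$ of its own, such that $u_n\ge\Phi-\beta_1$ everywhere and
$u_n\le\Phi+\beta_1$ within distance $\sigma_1\Lambda/\gamma$ of each end. Its two
markers are then within $O(\beta_1)$ of the ends of $\Phi$. In $n$ further steps, the
ends of the block below the solution retreat by at most
\begin{equation}\label{retreat}
C(\beta_1+ne^{-\kappa\ell}).
\end{equation}
A plateau of length $\ell$ has {\em rank\/} $i$ if
$e^{-\kappa\ell}=O(h^{-i}e^{-\kappa\Lambda})$.

\begin{lemma}\label{clean}
Consider a plateau of rank $i\le10$. For all $n\le2h^iN$, with at most $h^{i+3}N$
exceptions, it is clean in $u_n$ and has on each strong side, at distance $O(1)$, an
opposite plateau of rank $i+5$.
\end{lemma}

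\begin{proof}
After $n_1$ steps, $u_n\ge\Phi-CE$ for a block $\Phi$, where
$E\le C\Lambda h^{-i}e^{-\kappa\Lambda}$. We renew this inequality every $n_1$ steps by
Lemma~\ref{motion}. Each renewal shortens the block by at most $Cn_1E$, and the
total loss is $o(1)$. If $u_n\ge\Phi+y-CE$ with $0\le y\le\beta$, the renewal instead
lengthens the block by at least
\begin{equation}\label{gain}
\ip{|\psi|}{y}-C(\beta^2+n_1E),
\end{equation}
where $\psi$ belongs to either end.

Suppose the plateau is not clean. Then $u_n>\Phi+\beta_1$ at a point within
$\sigma_1\Lambda/\gamma$ of an end. Both functions are Lipschitz, so we may take $y$ of
height $e^{-\kappa\Lambda/3}$ and width $c\beta_1$. If $\sigma_1$ is small,
\eqref{gain} exceeds $e^{-\kappa\Lambda/2}$.

Next define $d_*$ by $e^{-\kappa d_*}=h^{-i-5}e^{-\kappa\Lambda}$. Suppose that
$u_n>a+\beta_0$ somewhere outside the block, on a strong side, at a distance between
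$C$ and $d_*$. Put $v=\Phi-CE$. After one application of $Q$, the solution exceeds
$Qv$ by $c$ on a unit interval. Away from the front, the iterates of $v$ are near
$a$. There $Q$ increases by at least $\tilde q*y$ when a small $y\ge0$ is added to its
argument. By~\eqref{prop}, within $O(\Lambda)$ steps a difference
$ce^{-(\kappa+\theta)d_*}$ arrives at a bounded distance from the front. For small
$\theta$, \eqref{gain} then exceeds $h^{-i-9/2}e^{-\kappa\Lambda}$.

The length of the block never exceeds $\Lambda+C$. So these two cases occur at no
more than $C\Lambda h^{i+7/2}N$ renewals. Summing over the residues of $n$ modulo
$n_1$ proves the lemma.
\end{proof}

\subsubsection*{Measuring the Longest Plateaus}

Fix a cutoff $\lambda_0=\Lambda-O(1)$. Call a plateau {\em long\/} if its length is at
least $\lambda_0-C_1$, where $C_1$ is a large constant. The {\em measured ends\/} of a
long plateau are its markers at the first clean step $n\ge N'$. Its {\em excess\/}
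$z$ is the positive part of its measured length minus $\lambda_0$. All other
plateaus, and those before $t_*$, have excess zero. We write $z'$ for the excess of
the same plateau in $u_N$. Excesses are bounded, and long plateaus cannot merge.

Two long plateaus are {\em adjacent\/} if their distance is at most $\Lambda/2$. One
of them then faces the other on a strong side. By Lemma~\ref{clean}, they are of
opposite types, and they are clean with a common end at some step before $N'/2$.
Applying~\eqref{retreat} to both, we see that from then until step $2N$ the solution
stays within $O(h)$ of a fixed front across their junction.

Number the plateaus with $z>0$ in order. Insert a {\em dummy\/} site with $z=0$
between consecutive ones that are not adjacent, and at the ends of the list. Let
$R_j$ be the least $R\ge1$ for which some dummy $i$ has $|i-j|\le R$. Let $hJ_j^-$
and $hJ_j^+$ be the displacements of the left and right measured ends of plateau
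$j$ from $u$ to $u_N$. Put
\[
G(y,z)=e^{\kappa(\Lambda-\lambda_0)}(\alpha_+e^{-\kappa z}-\alpha_-e^{-\kappa y}),
\qquad \bar J(y)=2n_0Nv(\lambda_0+y)/h .
\]
Then $\bar J(y)=G(y,y)+O(h)$.

\begin{lemma}\label{law}
For each end of plateau $j$, let $s=(z'-z)_+$ be the increase in excess of the
plateau adjacent to that end in $u_N$, or $s=0$ if there is none. Then
\begin{equation}\label{oneside}
J_j^+\ge G(z_j,z_{j+1})-C(h+s),\qquad J_j^-\le G(z_{j-1},z_j)+C(h+s).
\end{equation}
If $R_j\ge h^{-1/10}$, then for every $y$ between $z_j$ and $z_{j+1}$,
\begin{multline}\label{interior}
J_j^+=J_{j+1}^-=\bar J(y)+G(z_j,z_{j+1})-G(y,y)\\
+O\Big(h\sum_{|i-j|\le R_j}\frac{|z_i-y|}{(1+|i-j|)^5}+hR_j^{-5}+e^{-c\Lambda^2}\Big).
\end{multline}
\end{lemma}

\begin{proof}
We treat the right end. If that side is not strong, then $\alpha_+=0$, and comparison
with a single block gives~\eqref{oneside}. So let it be strong. Call a step $n\le N$
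good if plateau $j$ is followed by plateaus $I_1$ and $I_2$ of ranks $5$ and $10$,
and all three are clean with common ends. Only $O(h^3N)$ steps are not good. To see
this, cut the steps into groups of $h^5N$, or $h^{10}N$. A plateau of the
corresponding rank persists to the end of its group, so only $O(1)$ of them occur
near plateau $j$ in each group. Apply Lemma~\ref{clean} to each from its first
appearance.

At a good step, the distance between the markers of $I_1$ is at most
$\hat\ell=\lambda_0+z_{j+1}+s+Ch$. Otherwise, by~\eqref{retreat}, its excess in $u_N$
would exceed $z_{j+1}+s$. So, up to $O(\beta_1)$, the solution lies above a chain of
four fronts: the block of plateau $j$, and the block of $I_2$ shortened so that the
gap between them is $\hat\ell$. All its gaps have rank $15$. Apply
Lemma~\ref{motion} for $h^{40}N$ steps. The right end of plateau $j$ advances by at
least
\[
h^{41}\big[G(z_j,z_{j+1})-C(h+s)\big].
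\]
We begin at the first good step after the plateau is measured, and restart at the
next good step each time. By~\eqref{retreat}, the waiting periods and restarts cost
$O(h^2)$ in total. This proves~\eqref{oneside}.

Now let $R_j\ge h^{-1/10}$. For $N'/2\le n\le2N$, the function $u_n$ is within $O(h)$
of a chain across the sites within $R_j-2$ of $j$. Continue it by that chain, apply
Lemma~\ref{motion} for $C\Lambda$ steps, and use~\eqref{speed}. This shows that for
$n\ge N'-n_1$ it is within $O(E)$ of a chain across the sites within $R_j/2$, where
now $E\asymp\Lambda e^{-\kappa\Lambda}$. In particular, these plateaus are measured
exactly at the steps $N'$ and $N+N'$.

Outside this smaller window, replace $u_n$ by the continuation of its chain with
gaps $\lambda=\lambda_0+y$. The resulting functions satisfy the recursion up to
$O(R_j^{-K})$ in the norm $\|\cdot\|_K$ centered at our junction. Compare them with
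the orbit of $w_\lambda$, placed so that the central markers agree at step $N'$. Put
$\eta=R_j^{-K}+e^{-c\Lambda^2}$. For $n\ge N'$, inequality~\eqref{cone} holds with last
term $O(\eta)$. Lemma~\ref{lip} then gives
\[
\delta(n+1)-\delta(n)=g(\xi(n))-g(\tilde\xi(n))
+O\big(he^{-\kappa\Lambda}\|\delta(n)\|_K+\eta\big)
\]
in the weighted norm. Over $N$ steps, therefore, $\delta$ changes by
$O(h\|\delta(N')\|_K+N\eta)$. Summing the central component and passing to markers
gives~\eqref{interior}, with error $O(h\|\delta(N')\|_K+e^{\kappa\Lambda}\eta)$. Here
$\|\delta(N')\|_K$ is at most a constant times the sum in~\eqref{interior}, plus
$O(\eta)$. It remains to take $K$ so large that
$e^{\kappa\Lambda}R_j^{-K}\le hR_j^{-5}$.
\end{proof}

\section{Closing the Loop}\label{closing}

Lemma~\ref{law} says that a plateau grows at the expense of shorter neighbors. Since
$u_N$ is a translate of $u$, this yields an approximate Lyapunov function. As
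$\log D=O(\Lambda)$, we can fix $p\ge2$ with $h^{p/2}\le D^{-100}$. Let $V(t)$ be the
sum of $z^p$ over the plateaus of $u$ that begin in $[t,t+D)$, and put
$\D_j=(z_{j+1}^{p/2}-z_j^{p/2})^2$.

\begin{lemma}\label{entropy}
For $t_*\le t_1\le t_2$,
\[
V(t_2)\ge V(t_1)+ch\sum\D_j-C-Ch^{p/2}(t_2-t_1),
\]
where the sum is over the pairs $(j,j+1)$ that include a plateau beginning in
$[t_1,t_2)$.
\end{lemma}

\begin{proof}
For a plateau with $z_j>0$, convexity gives
\begin{equation}\label{convex}
(z_j')^p-z_j^p\ge hpz_j^{p-1}(J_j^+-J_j^-)+(z_j'-z_j)_+^p .
\end{equation}
For a plateau of $u_N$ with no earlier excess, the same holds without the first term
on the right. The left sides add up to $V(t_2)-V(t_1)+O(1)$. We group the terms
involving $J$ by pairs. Let $\Psi(z)=\int_0^z\bar J(y)\,d(py^{p-1})$. The function $G$
increases in its first argument and decreases in its second, with nonzero
derivative in at least one of them. Hence
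\[
\int_{z_{j+1}}^{z_j}\big[G(z_j,z_{j+1})-G(y,y)\big]\,d(py^{p-1})\ge c\D_j ,
\]
and Lemma~\ref{law} gives
\[
pz_j^{p-1}J_j^+-pz_{j+1}^{p-1}J_{j+1}^-\ge\Psi(z_j)-\Psi(z_{j+1})+c\D_j-{\rm err}_j .
\]
The terms with $\Psi$ telescope. It remains to absorb the errors.

If $Z$ and $\underline Z$ are the largest and smallest excesses on $n$ consecutive
sites, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
Z^{p-2}(Z-\underline Z)^2\le Cn\sum\D_i ,
\end{equation}
with the sum over these sites. In particular, $Z_j=\max(z_j,z_{j+1})$ satisfies
$Z_j^p\le CR_j\sum_{|i-j|\le R_j}\D_i$. We also use
$hZ_j^{p-1}\le h^{1/2}Z_j^p+h^{p/2}$.

If $R_j\ge h^{-1/10}$, then ${\rm err}_j$ is at most $C|z_j^{p-1}-z_{j+1}^{p-1}|$ times
the error in~\eqref{interior}. By~\eqref{cs}, these errors sum to at most
$Ch^{1/2}\sum\D_i$, plus $Ch^{p/2}$ for each pair.

If $4\le R_j<h^{-1/10}$, both plateaus have adjacent plateaus on both sides. So
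$s=O(h)$ and ${\rm err}_j\le ChZ_j^{p-1}$. These errors sum to at most
$Ch^{3/10}\sum\D_i$, plus $Ch^{p/2}$ for each pair.

If $R_j<4$, there are also errors $CsZ_j^{p-1}$. By Young's inequality,
\[
ChsZ_j^{p-1}\le\tfrac12s^p+Ch^{p/(p-1)}Z_j^p .
\]
Each $s$ is used by at most two ends, so the last terms of~\eqref{convex} pay for the
first part. The second part sums to $o(h)\sum\D_i$.

In all three cases, the sites outside the range of summation contribute $O(1)$ in
total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Call a time interval of length $3D$ {\em flat\/} if it is filled by adjacent plateaus
whose excesses are positive and equal up to $D^{-10}$. We claim that if
$V(t_1)\ge N/2$, then a flat interval begins at some $t\ge t_1$ with
$V(t)\ge V(t_1)-C$.

Indeed, Lemma~\ref{entropy} gives this inequality for all $t\le t_1+D^{100}$. As
$V\le CD$, it also gives $\sum\D_j\le D^3$ over that range. So on some interval of
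length $5D$ we have $\sum\D_j\le D^{-90}$, and $z^{p/2}$ varies there by at most
$D^{-44}$. Since $V\ge1$, some excess there has $z^p\ge1/D$. Thus the interval contains
no dummy, and the claim follows.

On a flat interval, $u_{N'}$ is within $O(E)$ of a chain. Translation by $\bt$ acts as
$T$. So there is an odd $m$ such that any $m$ consecutive measured lengths add up to
$\bt+O(E)$. Since $NE=o(1)$,
\[
V(t)=V_m+O(1),\qquad V_m=2n_0Nm\,(\bt/m-\lambda_0)_+^p ,
\]
and $V_m$ is nonincreasing in $m$.

First choose $\lambda_0=\Lambda-O(1)$ so that the plateau used to define $t_*$ has
excess at least $1$ at each reappearance in $[t_*,t_*+D]$. Then $V(t_*)\ge N/2$, so a
flat interval exists. Now lower the cutoff by $2$, and choose a flat interval with
the least possible $m$. For the new cutoff, $\bt/m\ge\lambda_0+1$.

Under translation by $D$, adjacent plateaus remain adjacent, and those with neighbors
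on both sides change in length by $O(h)$. So the chain continues forward, with the
same $m$, as long as the measured lengths stay within $3/4$ of $\bt/m$. Suppose that a
first length differs from $\bt/m$ by at least $1/2$, at time $t_1$. On $[t_1,t_1+D]$
all lengths are within $1/2+O(h)$ of $\bt/m$. The $N$ reappearances of that plateau
differ from $\bt/m$ by at least $1/2-O(h)$. Strict convexity, applied to each group of
$m$ consecutive plateaus, gives $V(t_1)\ge V_m+cN$. The claim now yields a flat
interval with $V_{m'}>V_m$, and hence $m'<m$. This is a contradiction.

Thus every solution in the $\omega$-limit set is defined on $\R$ and is within $O(E)$
of a chain with $m$ fronts per time $\bt$ and gaps within $1$ of $\bt/m$. We show that
any such solution lies on $\Gamma_m$.

Lower the cutoff once more, so that all its excesses are positive. Since it has been
near a chain for all past time, \eqref{interior} holds with $R_j=\infty$ and without
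the last two error terms. Lemma~\ref{entropy} then holds without its last term, so
$\sum_{j\in\mathbb Z}\D_j<\infty$. Every limit of translates at $\pm\infty$ therefore has
equally spaced markers. By Lemma~\ref{lip} and~\eqref{cone}, such a limit is a
translate of some $w_\lambda$. As it solves the loop, $\lambda=\lambda_m$. Hence
$z_j\to\lambda_m-\lambda_0$ at both ends.

Now sum~\eqref{convex} over $|j|\le n$ and let $n\to\infty$. Since
$z_j'=z_{j+2n_0Nm}$, the left side tends to zero. The boundary terms on the right
cancel in the limit. So $\sum\D_j=0$, and the solution is itself a translate of
$w_{\lambda_m}$. Finally, $\bt/m\ge\Lambda-C\ge\ell_*-C$.
\end{proof}

This proof also gives the stability of $\Gamma_1$. By continuous dependence, all
solutions starting close enough to $\Gamma_1$ have a flat interval with $m=1$ at a
common time. From then on they stay near chains with one front per time $\bt$. So the
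$\omega$-limit set of a whole neighborhood of $\Gamma_1$ is $\Gamma_1$, which implies
orbital asymptotic stability.

\section{Typical Histories}

\begin{proof}[Proof of the rest of Theorem~\ref{main}(ii)]
Let $m\ge3$ and $\lambda=\lambda_m$. The variational equation is ${\cal K}w=w$, where
${\cal K}w=(DT(w_\lambda)w)(\cdot-\bt)$. We restrict $\cal K$ to complex functions with
$w(t+2\lambda)=\zeta^2w(t)$. Here $\zeta$ lies in a small fixed disc around
$\zeta_0=e^{i\pi(m-1)/m}$, which satisfies $\zeta_0^m=1$ and
${\rm Re}\,\zeta_0\le-1/2$.

The derivative bounds in Lemma~\ref{lip} hold, with the same proof, for the slowly
varying weight $|\zeta|^{-t/\lambda}$. The position variables now form a plane, spanned
by $\delta_j=(\pm\zeta)^j$. On it, $Dg$ has the eigenvalues
$\kappa e^{-\kappa\lambda}\hat g(\pm\zeta)$, to leading order, where
\[
\hat g(\zeta)=\alpha_+(1-\zeta)+\alpha_-(1-1/\zeta).
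\]
The two values $\hat g(\pm\zeta)$ are separated, and ${\rm Re}\,\hat g(\zeta)\ge c$.
Eliminating $\rho$ changes the eigenvalues by $O(E^{4/3})$. So ${\cal K}^{2n_0}$ has a
simple eigenvalue
\[
\zeta^{-2n_0m}B(\zeta),\qquad B(\zeta)=1+\kappa e^{-\kappa\lambda}(\hat g(\zeta)+o(1)),
\]
which is continuous in $\zeta$. Its eigenfunction $w$ is close to
$\sum\zeta^j\phi_j'$. Brouwer's theorem gives a solution of
$\zeta=\zeta_0B(\zeta)^{1/(2n_0m)}$, and this solution has $|\zeta|>1$. Then
${\cal K}^{2n_0}w=w$. By simplicity, $\cal K$ multiplies $w$ by a $2n_0$-th root of
unity. That root is $\zeta^{-m}+o(1)=1+o(1)$, so it equals $1$. Thus $\zeta^2$ is an
unstable Floquet multiplier.

We use the center-stable manifold theorem~\cite[Appendix~II]{KWW}. For a $C^1$ map
with compact derivative at a fixed point, the orbits that remain near that point lie
in a $C^1$ submanifold complementary to the unstable eigenspace. Apply it to
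Poincar\'e maps of $\Gamma_m$. The orbit is covered by finitely many neighborhoods,
each carrying a $C^1$ function with nonzero derivative that vanishes on all states
whose orbits stay close to $\Gamma_m$. It suffices to pull these functions back by the
maps at times $n\tau$. Their derivatives remain nonzero if the linearized map over each
delay interval has dense range.

For a $C^d$ history, the coefficients of $\dot v=f_xv+f_uw$ are $C^d$ on each such
interval, say $[0,\tau]$. Let $r\le d$ be the length of a shortest path from $u$ to
$x_d$. Then
\[
v_d^{(i)}=C_i(t)v\quad(i<r),\qquad v_d^{(r)}=C_r(t)v+\beta(t)w ,
\]
with continuous coefficients. By (H1), $\beta<0$. Given a target state, approximate
its function part uniformly by a smooth $y$ with $y^{(i)}(\tau)=C_i(\tau)v(\tau)$ for
$i<r$. Solve backwards with $w=(y^{(r)}-C_rv)/\beta$. This gives $v_d=y$. A change of
$w$ that is small in $L^1$ makes it smooth and compatible with $v_d(0)$. So the range
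is dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
We now write $u_n(t)=u(t+n\tau)$ for $0\le t\le\tau$, and let $p_n$ be the corresponding
kernel in~\eqref{ker}. Define $W_0=1$ and $W_{n+1}(t)=\int_0^tp_n(t,s)W_n(s)\,ds$. Then
$W_n\ge0$, and
\[
(-1)^n\partial_\theta u_n(t)=W_n(t)+O(C^ne^{-\gamma t/2}).
\]
Both $u$ and the admissible values of $\theta$ range over bounded intervals. Hence
\begin{equation}\label{area}
\int W_n(\tau)\,d\theta\le C\qquad\text{for }n\le c\tau .
\end{equation}

Put $\ell=\varepsilon_1\log\tau$, with $\varepsilon_1$ small. By (i), a solution attracted
by no $\Gamma_m$ has no plateau of length $\ell$. We show that $W_n(\tau)$ is then very
large. The constants below do not depend on $\varepsilon_1$. Let $n\ge2$, so that $u_n'$
and $u_n''$ are bounded. Put $\eta=e^{-C_2\ell}$ and $H_n=\max(|u_n'|,\eta)$. We claim
that, for suitable $C_2,C_3,C_4$ and all $t\ge C_3\ell$,
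\begin{equation}\label{growth}
I:=\int_{t-C_3\ell}^tp_n(t,s)H_n(s)\,ds\ge(1+e^{-C_4\ell})H_{n+1}(t).
\end{equation}

We first compare $I$ with $\eta$. Fix a small $\beta$. If $|u_n-u_*|\le2\beta$ on
$[t-2\ell,t]$, then $|k'(u_*)|>1$ gives $I\ge(1+c)\eta$. Otherwise $u_n$ varies by at least
$\beta$ on that interval, because Lemma~\ref{trigger} provides a point where
$|u_n-u_*|<\beta$. Then~\eqref{ker} gives $I\ge e^{-C\ell}\ge2\eta$, if $C_2$ is large.

We next compare $I$ with $|u_{n+1}'(t)|$. Neither $u_n'\ge\eta/2$ nor $u_n'\le-\eta/2$ can
hold throughout an interval of length $C\ell$, for large $C$. Otherwise
$|u_n-u_*|\ge\eta$ on a third of it, and Lemma~\ref{trigger} gives a plateau of length
$\ell$. So each of the nonnegative functions $H_n\pm u_n'$ exceeds $\eta/4$ on a
subinterval of $[t-C\ell,t-1]$ of length $c\eta$. By~\eqref{ker},
\[
I\ge\Big|\int_{t-C_3\ell}^tp_n(t,s)u_n'(s)\,ds\Big|+e^{-C\ell}.
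\]
The first term on the right is $|u_{n+1}'(t)|+O(e^{-\gamma C_3\ell})$. Taking $C_3$ and
then $C_4$ large proves~\eqref{growth}.

We have $W_2\ge cH_2$ on $[2,\tau]$. Iterating~\eqref{growth} up to
$n=\lfloor\tau/(2C_3\ell)\rfloor$ gives
\[
W_n(\tau)\ge c\eta\,(1+\tau^{-C_4\varepsilon_1})^{n-2}\ge\exp(2\tau^\alpha),
\]
provided that $C_4\varepsilon_1<1-\alpha$ and $\tau$ is large. The result now follows
from~\eqref{area} and Markov's inequality.
\end{proof}

\end{document}
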